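# HOW LARGE A REDUCTION DOES A FACET NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balas certifies facets by merging classes of variables, $r$ at a time, until one class remains. Allowing each merge to use its own tight points, we call the least sufficient $r$ the width of the facet, and we study it for stable set polytopes. Width 2 suffices for every nontrivial facet of a quasi-line graph and every rank facet of a claw-free graph. In contrast, arbitrarily large claw-free graphs on $n$ vertices have facets of width at least $n/2-9$. For every $g$, arbitrarily large graphs of bounded degree and girth at least $g$ have rank facets of width $n$, the maximum possible. These results determine, for every graph $H$, whether the facets of $H$-free graphs have bounded width, and whether their rank facets do. Whenever there is a bound, it is 2.

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and stability number $\alpha(G)$. We identify subsets of $V$ with their incidence vectors, write $e_v$ for the unit vectors, and put
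$$\mathrm{STAB}(G):=\mathrm{conv}\,\{S\subseteq V: S\text{ is stable}\}.$$
Given weights $w>0$, let $w_0$ be the largest weight of a stable set. The stable sets of weight $w_0$ are the *roots*. We call $(G,w)$ a *facet graph* if $wx\le w_0$ defines a facet of $\mathrm{STAB}(G)$. This means that the roots span $\mathbf R^V$, or equivalently that
$$\text{every linear function that is constant on the roots is a multiple of } w. \tag{1}$$
A facet graph is connected, and each of its vertices lies in a root. The facet is a *rank facet* if $w$ is constant. We disregard the trivial facets $x_v\ge0$. Every other facet gives a facet graph on its support, and we always restrict it to that support.

A graph is *$H$-free* if it has no induced copy of $H$. The *claw* is $K_{1,3}$, the path on $k$ vertices is $P_k$, and $+$ between graphs denotes disjoint union. A graph is *quasi-line* if the neighborhood of each vertex is a union of two cliques.

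Chvátal (1975) proved that the rank inequality defines a facet when the $\alpha$-critical edges form a connected spanning subgraph. Balas and Zemel (1977) gave a condition based on critical cutsets. Balas (1997) developed these ideas into a hierarchy of operations called $r$-reductions. A 2-reduction only compares two roots, whereas an $n$-reduction requires $n$ independent roots and so restates the definition of a facet. He showed that 2-reductions give a sufficient condition, and unrestricted reductions a necessary and sufficient one.

We ask for which graphs small reductions already recognize every facet. For classes defined by one forbidden induced subgraph $H$, Theorem 13 gives the following answer. The lower bounds are attained for arbitrarily large $n$.

| $H$ | $r$ needed for rank facets | $r$ needed for all facets |
|---|---|---|
| an induced subgraph of $P_4$ or $P_3+K_1$ | $2$ | $2$ |
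| the claw | $2$ | at least $n/2-9$ |
| any other graph | $n$ | $n$ |

We also prove that $r=2$ suffices for all facets of quasi-line graphs, although their coefficients are unbounded.

Much is known about which inequalities define facets in these classes. Galluccio and Sassano (1997) described the rank facets of claw-free graphs. Chudnovsky and Seymour (2005) and Eisenbrand, Oriolo, Stauffer and Ventura (2008) described the polytope for quasi-line graphs. Our upper bounds use their theorems. Pêcher and Wagler (2010) showed that facets of claw-free graphs with $\alpha=3$ can have arbitrarily many different coefficients. The obstruction found here is of another kind, since our claw-free examples all have integer coefficients and right-hand side 10. To our knowledge, the size of the reductions needed in these classes has not been studied.

Section 2 defines the width. Sections 3 and 4 contain the upper bounds, Sections 5 and 6 the lower bounds, and Section 7 the classification.

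## 2. The width of a facet

The following notions are due to Balas (1997). For a partition $\pi$ of $V$, the *pattern* of $x\in\mathbf R^V$ is the vector
$$\Big(\sum_{v\in Q}w_vx_v\Big)_{Q\in\pi}.$$
Suppose that $r\ge2$ roots have linearly independent patterns that agree outside some $r$ classes. Merging those classes is an *$r$-reduction*. The pattern of a root has coordinate sum $w_0$. Hence independence means that the differences of the $r$ patterns span all zero-sum vectors supported on the $r$ classes.

Start from the *trivial* partition into singletons, and let $u$ be a linear function that is constant on the roots. By induction, $u_v/w_v$ is constant on each class after any sequence of reductions. Reaching $\{V\}$ therefore proves (1). The *width* of a facet graph is the least $r\ge2$ such that $\{V\}$ can be reached by reductions of size at most $r$. For $n\ge2$ it is at most $n$.

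**Remark.** As in Balas's definition of a valid partition, each step may use its own roots. His iterative procedure is more restrictive, because each step reuses the last root found. On the complete join of two 5-cycles, for example, his 2-reduction procedure never leaves the cycle in which it starts, while the width is 2 by Proposition 3. Our lower bounds hold for both versions. Our upper bounds concern the version defined here.

Call a partition *$r$-closed* if it admits no reduction of size at most $r$.

**Lemma 1.** *Every partition obtained from the trivial one by reductions of size at most $r$ refines every $r$-closed partition. Hence a facet graph has width at most $r$ if and only if $\{V\}$ is its only $r$-closed partition.*

*Proof.* Let $\pi$ refine an $r$-closed partition $\sigma$, and consider a reduction of $\pi$ of size at most $r$. Suppose the merged classes meet $r'\ge2$ classes of $\sigma$. The $\sigma$-patterns of the roots used agree outside these $r'$ classes, and their differences span the zero-sum vectors on them. So $r'$ of these roots give a reduction of $\sigma$, which is impossible. This proves the first assertion. For the second, note that performing such reductions as long as possible ends at an $r$-closed partition. □

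When a 2-closed partition is fixed, we write $u\equiv v$ if $u$ and $v$ lie in the same class. The patterns of two roots cannot differ in exactly two classes. Thus
$$\text{if a difference of two roots has the same pattern as } e_u-e_v,\text{ then } u\equiv v. \tag{2}$$
The simplest instance is a *swap*, meaning a pair of roots $S$ and $S-u+v$.

Call $R\subseteq V$ *reducible* if some reduction of the trivial partition merges exactly the vertices of $R$. In a facet graph with $n\ge2$, the set $V$ is reducible.

**Lemma 2.** *If $R$ is a minimal reducible set, then $(G[R],w|_R)$ is a facet graph of width $|R|$.*

*Proof.* Take $|R|$ roots that give the reduction, and let $S_0$ be their common part outside $R$. Every vertex of $R$ lies in one of them, so $S_0$ has no neighbor in $R$. The roots of $G[R]$ are therefore exactly the sets $I\subseteq R$ for which $S_0\cup I$ is a root of $G$. They include $|R|$ affinely independent sets, so $G[R]$ is a facet graph. A set that is reducible in $G[R]$ is reducible in $G$. By minimality, the first reduction in $G[R]$ must merge all of $R$. □

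## 3. Rank facets of claw-free graphs

We begin with three special cases. The first uses the structure behind Cook's description of the polytope for $\alpha=2$ (see Liebling, Oriolo, Spille and Stauffer (2004)).

**Proposition 3.** *Every facet graph with $\alpha(G)\le2$ has width 2.*

*Proof.* Fix a 2-closed partition, and let $\Lambda$ be the graph on $V$ whose edges are the two-element roots. Its isolated vertices are the one-element roots. No other component is bipartite, since the function equal to $1$ and $-1$ on its two sides would vanish on all roots.

Any two vertices of a component are thus joined by an even walk, and swaps put them in one class. So each root lies in one class, and each class contains a root. Roots in two different classes would give a 2-reduction. □

A graph $J$ is *factor-critical* if $J-p$ has a perfect matching for every vertex $p$.

**Lemma 4.** *If $G$ is the line graph of a factor-critical graph $J$ and $(G,\mathbf 1)$ is a facet graph, then its width is 2.*

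*Proof.* The roots are the matchings of $J$ that miss exactly one vertex, the *hole*. Swaps move the hole along alternating paths. We show that any two roots $M,M'$ are connected by swaps. After moving the hole along the path in $M\triangle M'$, it remains to switch the alternating cycles one at a time.

Let $C$ be such a cycle. Comparing $M$ with a root whose hole lies on $C$ gives an $M$-alternating path from the hole of $M$ to $C$. This path first enters $C$ by an edge $pc\notin M$. Move the hole to $p$ and swap in $pc$. Then move the hole around $C$, until the last swap removes $pc$ and returns the hole to $p$. Retracing the path leaves $M\triangle C$.

Consequently all roots have the same pattern in a 2-closed partition. By (1), applied to the indicator of a class, there is only one class. □

In a *circular interval graph*, the vertices $v_i$, $i\in\mathbf Z_n$, lie in this order on a circle. Two of them are adjacent when some arc of a given family contains both. Put
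$$\partial_i:=e_{v_i}-e_{v_{i+1}},\qquad \partial K:=\sum_{i\in K}\partial_i\quad(K\subseteq\mathbf Z_n).$$
We use the partial sums of Bartholdi, Orlin and Ratliff (1980), as do Eisenbrand et al. (2008).

**Lemma 5.** *Suppose a weighted circular interval graph has roots of size $k$. There is a partition $\mathcal K_k$ of $\mathbf Z_n$ into blocks such that:*

(i) *each $\partial K$, $K\in\mathcal K_k$, is a difference of two roots of size $k$, and these vectors span all such differences;*

(ii) *if $v_i$ lies in no root of size $k$, then $i-1$ and $i$ are in the same block.*

*Proof.* Write $x_{v_i}=y_i-y_{i-1}$. Up to an additive constant, the stable sets of size $k$ correspond to the integer sequences $(y_i)_{i\in\mathbf Z}$ satisfying
$$y_{i+n}=y_i+k,\qquad 0\le y_i-y_{i-1}\le1,\qquad y_j-y_i\le1\ \text{ for each arc }\{v_{i+1},\dots,v_j\}. \tag{3}$$
Put $i$ and $j$ in one block if $y_i-y_j$ is the same for all roots of size $k$. This gives (ii) and the spanning assertion in (i).

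Let $z$ be a generic convex combination of the sequences of these roots. Then $z_i-z_j$ is an integer exactly when $i$ and $j$ are in one block. For every $\theta$, the sequence $\lfloor z_i+\theta\rfloor$ satisfies (3), and its average over $\theta\in[0,1)$ is $z$. The corresponding stable sets have average weight $w_0$, so they are all roots. As $\theta$ increases from 0 to 1, each block $K$ rises by one, and different blocks do so at different times. At that time the root changes by $\partial K$. □

**Theorem 6.** *Every rank facet of a claw-free graph has width 2.*

*Proof.* Let $(G,\mathbf1)$ be a claw-free facet graph. By Proposition 3 we may assume $\alpha(G)\ge3$. By the theorem of Galluccio and Sassano (1997), $G$ has an induced subgraph $G[U]$, with the same stability number, such that $(G[U],\mathbf1)$ is a facet graph and $G[U]$ is a clique, the line graph of a factor-critical graph, or a power of a cycle.

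The first case is excluded. In the second, $G[U]$ has width 2 by Lemma 4. In the third, the vectors $\partial K$ of Lemma 5 sum to zero and span a space of dimension $|U|-1$. All blocks are therefore singletons, consecutive vertices can be swapped, and again the width is 2.

Roots of $G[U]$ are roots of $G$. By Lemma 1, any 2-closed partition of $G$ has a class $Q\supseteq U$. Suppose $v\notin Q$, and let $S\subseteq U$ be a root. The vertex $v$ has at least one neighbor in $S$, and at most two because $G$ is claw-free. A single neighbor would give a swap, so it has exactly two. By (1) for $G[U]$, the indicator of the neighbors of $v$ is constant on $U$. Hence $|S|=2$, a contradiction. □

## 4. The case of quasi-line graphs

A *fuzzy circular interval graph* is represented by a map $\Phi$ from $V$ to a circle and a family of closed arcs, no two nested or sharing an endpoint. Two vertices are adjacent when their images lie in a common arc, except that an arc $[p,q]$ permits, without forcing, the edges between $\Phi^{-1}(p)$ and $\Phi^{-1}(q)$. We use two known theorems.

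(A) *A connected quasi-line graph that is not a fuzzy circular interval graph has only rank facets* (Chudnovsky and Seymour (2005)).

(B) *Every facet of a quasi-line graph is given by a clique inequality or a clique family inequality* (Eisenbrand et al. (2008)).

A *clique family inequality* is associated with $pq+\rho$ cliques, where $0\le\rho<p$. Its coefficient is $p-\rho$ on vertices covered at least $p$ times, $p-\rho-1$ on vertices covered $p-1$ times, and 0 elsewhere. Its right-hand side is $(p-\rho)q$.

**Lemma 7.** *Every facet graph $(G,w)$ in which $G$ is a circular interval graph has width 2.*

*Proof.* Such a graph is quasi-line, and hence claw-free. By Theorem 6 we may assume that $w$ is not constant. By (B), after scaling, $wx\le w_0$ is a clique family inequality. We have $\rho\ge1$, since otherwise it follows from clique and nonnegativity inequalities. Call a vertex *heavy* or *light* according as its weight is $p-\rho$ or $p-\rho-1$.

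Summing the clique inequalities gives $w(S)\le pq+\rho-\rho|S|$ for stable $S$. Thus every root has size $q$ or $q+1$, and the roots of size $q$ contain no light vertex. Both sizes occur, by (1).

Form a bipartite multigraph $\Gamma$ whose nodes are the blocks of $\mathcal K_q$ and of $\mathcal K_{q+1}$. Each $i\in\mathbf Z_n$ is an edge joining the two blocks that contain it. For $u\in\mathbf R^V$, put $Du(i):=u_{v_i}-u_{v_{i+1}}$.

An edge function that sums to zero at every node has total zero, so it equals $Du$ for some $u$. By Lemma 5, this $u$ is constant on the roots of each size. Subtracting a multiple of $\mathbf1$ makes the two constants equal, so (1) shows that $Du$ is a multiple of $Dw$. Conversely, $Dw$ sums to zero at every node. Thus the circulation space of $\Gamma$, oriented from one side to the other, is spanned by $Dw$. It follows that $\Gamma$ has exactly one cycle. Its edges are the positions at which the weight changes, and rises alternate with falls along it.

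Fix a 2-closed partition. We claim that $\partial_i$ has pattern zero for every edge $i$ off the cycle. These edges can be removed one at a time by deleting leaves of $\Gamma$. When $i$ is removed at a leaf $K$, the claim already holds for the other members of $K$. Hence $\partial K$ has the pattern of $\partial_i$, and (2) gives $v_i\equiv v_{i+1}$. The two weights are equal, so the claim follows. In particular, each *run*, meaning a maximal string of consecutive vertices of equal weight, lies in one class.

Let $v_{i+1},\dots,v_j$ be a light run. By Lemma 5(ii), $i$ and $j$ lie in one block $K\in\mathcal K_q$, and they are its two cycle edges. So $\partial K$ has the pattern of $\partial_i+\partial_j$, which is that of $e_{v_i}-e_{v_{j+1}}$. By (2), successive heavy runs lie in the same class. Hence all heavy vertices lie in one class.

Now let $L\in\mathcal K_{q+1}$ be a node of the cycle, with a fall at $i$ and a rise at $j$. The heavy terms cancel in the pattern of $\partial L$, leaving the pattern of $e_{v_j}-e_{v_{i+1}}$. Thus $L$ puts the light runs belonging to its two neighbors on the cycle in the same class. Going around the cycle, we find that all light vertices lie in one class.

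If the heavy and light classes were distinct, a root of each size would give a 2-reduction. □

Disjoint cliques $A,B$ form a *homogeneous pair* if every other vertex is adjacent to all or none of $A$, and to all or none of $B$. Eisenbrand et al. (2008) simplify such pairs by deleting edges while preserving a facet. Deleting edges can create roots, so we must show that 2-reduction gains nothing from them.

**Lemma 8.** *Let $(A,B)$ be a homogeneous pair in a facet graph $(G,w)$, with at least one non-edge between $A$ and $B$. Let $c$ be the largest weight of such a non-edge. Obtain $G'$ by deleting all edges $uv$ with $u\in A$, $v\in B$ and $w_u+w_v\le c$. Then $(G',w)$ is a facet graph. If it has width 2, so does $(G,w)$.*

*Proof.* Call the non-edges of $G$ between $A$ and $B$ that have weight $c$ *tight*. A new stable set has the form $S_0+u+v$, where $S_0$ has no vertex or neighbor in $A\cup B$. Replacing $u,v$ by a tight pair shows that $w_0$ is unchanged. Thus $(G',w)$ is a facet graph.

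Fix a 2-closed partition for $G$. By Lemma 1, it suffices to show that every new root $S_0+u+v$ has the pattern of an old one. Here $w_u+w_v=c$, and $S_0$ together with any tight pair is an old root.

Call a vertex of $A$ *solitary* if it lies in a root of $G$ that misses $B$, and define solitary vertices of $B$ symmetrically. If $A$ has a solitary vertex, then its solitary vertices are exactly those of maximum weight in $A$, and swaps put them in one class. The same holds for $B$.

Every non-solitary vertex of $A\cup B$ lies in a tight pair. In each component of the bipartite graph formed by the tight pairs, the weight is constant on each side. One side consists of solitary vertices, since otherwise the function equal to $1$ and $-1$ on the two sides would vanish on all roots of $G$.

We deduce that vertices $a,a'\in A$ of equal weight satisfy $a\equiv a'$. This is known if they are solitary. Otherwise they lie in tight pairs $ab,a'b'$ with $b,b'$ solitary, and (2) applies to $S_0+a+b$ and $S_0+a'+b'$. The same holds in $B$.

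It remains to find a tight pair with weights $w_u,w_v$. This is immediate if $u$ or $v$ lies in a tight pair. Otherwise both have maximum weight on their sides, and every tight pair will do. □

**Theorem 9.** *Every facet of a quasi-line graph has width 2.*

*Proof.* By (A) and Theorem 6, we may assume that the facet graph is a fuzzy circular interval graph. The pairs $(\Phi^{-1}(p),\Phi^{-1}(q))$ belonging to its arcs are disjoint and homogeneous. Apply Lemma 8 to each pair that has a non-edge. Adjacency within each pair is then determined by a weight threshold.

Spread the vertices mapped to $p$ and to $q$ over tiny arcs, with heavier vertices nearer the interior of $[p,q]$. Replace $[p,q]$ by the subarcs of the enlarged arc that span cliques, and separate any other coincident vertices. This represents the resulting graph as a circular interval graph. Lemmas 7 and 8 complete the proof. □

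## 5. Claw-free facets of linear width

Theorems 6 and 9 have no common extension to all facets of claw-free graphs. The core of our example is a path of triangles in the sense of Chudnovsky and Seymour (2007).

**Theorem 10.** *Let $m\ge10$ and $m\equiv4\pmod 6$. There is a claw-free facet graph with $n=2m+14$ vertices, stability number 3, weights in $\{2,\dots,7\}$ and $w_0=10$, whose width is at least $m-2=n/2-9$.*

*Proof. Construction.* We describe the complement $\bar G$, and all adjacencies in this proof refer to it. Put $\ell=2m$ and take vertices $v_0,\dots,v_\ell$. For $p<q$, join $v_p$ to $v_q$ if $q-p=1$ or $q-p\equiv2\pmod3$, except when $q-p=2$ and $p$ is odd. Give $v_p$ the weight $3,3,4,4,2,5$ according as $p\equiv0,1,2,3,4,5\pmod6$. Let
$$C_j:=\{v_p:p\equiv j \pmod 3\},\qquad T_i:=\{v_{2i-2},v_{2i-1},v_{2i}\}\quad(1\le i\le m).$$
Add the following thirteen vertices.

| vertex | weight | neighbors among the $v_p$ |
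|---|---|---|
| $a_1$ | 7 | $C_1$ |
| $a_2$ | 7 | $C_1-v_1+v_0$ |
| $b_0$ | 6 | $C_0-v_0-v_3+v_2$ |
| $b_1,b_2,b_3,b_4$ | $6,4,6,4$ | $C_0,\ C_2,\ C_1,\ C_0$ respectively |
| $b_5$ | 6 | $C_1-v_{\ell-1}+v_\ell$ |
| $c_1,\dots,c_5$ | 5 | $C_2,\ C_0,\ C_2,\ C_0,\ C_1$ respectively |

The only edges among these vertices are those of the path $b_1\dots b_5$ and the cycle $c_1\dots c_5c_1$.

If $v_p,v_q,v_s$ form a triangle with $p<q<s$, the differences modulo 3 force $q-p=s-q=1$. The triangle is then some $T_i$. Each neighbor set in the table spans no edge, and adjacent added vertices have disjoint neighbor sets. So the $T_i$ are the only triangles, and $\alpha(G)=3$.

Every vertex outside $T_i$ has a neighbor in $T_i$. For the added vertices this is read from the table. For $v_q$, one of its three index distances to $T_i$ is $2$ modulo 3. If that pair is an exception, then $v_q$ is at index distance 1 from $T_i$. Hence $G$ is claw-free.

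*The facet.* Each $T_i$ has weight 10, and each edge has weight at most 10. The edges of weight 10 form three connected graphs, with the following vertex sets:

- $F_1$ consists of $a_1,a_2,v_0$ and the $v_p$ with $p\equiv1\pmod6$. Its weights are 3 and 7.
- $F_2$ consists of $b_0,\dots,b_5,v_2,v_\ell$ and the $v_p$ with $p\equiv3\pmod6$. Its weights are 4 and 6.
- $F_3$ consists of $c_1,\dots,c_5$ and the $v_p$ with $p\equiv5\pmod6$. All its weights are 5.

Let $u$ vanish on all roots. It is zero on $F_3$, because of the 5-cycle. It takes one value $t$ on the weight 3 vertices of $F_1$. By $T_1$, it takes the value $-2t$ on the weight 4 vertices of $F_2$. The successive triangles now give
$$(u_{v_0},u_{v_2},\dots,u_{v_{10}})=(t,-2t,4t,-4t,3t,-t),$$
and these values repeat with period 12 in the index. Since $\ell\equiv8\pmod{12}$ and $v_\ell\in F_2$, we get $3t=-2t$. Thus $u=0$, and $(G,w)$ is a facet graph.

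*The width.* Consider the partition with singletons $v_4,v_6,\dots,v_{\ell-4}$ and four *main* classes:

1. the weight 3 vertices of $F_1$, the weight 6 vertices of $F_2$, and $v_{\ell-2}$;
2. the weight 4 vertices of $F_2$;
3. $F_3$;
4. $\{a_1,a_2\}$.

Call $T_2,\dots,T_{m-1}$ *inner*. Every other root misses the singletons, and its pattern on the main classes is one of
$$(3,0,0,7),\qquad(6,4,0,0),\qquad(0,0,10,0). \tag{4}$$
On the main classes, $T_2$ has pattern $(0,8,0,0)$ and $T_{m-1}$ has $(3,0,5,0)$. The remaining inner triangles have $(0,0,5,0)$, $(3,0,0,0)$, $(0,4,0,0)$ in rotation.

Choose $r\ge2$ roots with distinct patterns. Say $k$ of them are inner, and put $h:=r-k\le3$. We show that if $k<m-2$, the patterns vary on more than $r$ classes.

If the chosen roots are just two consecutive inner triangles, they differ on at least one singleton and two main classes. Otherwise the patterns vary on every singleton that a chosen root meets. Split the chosen inner triangles into maximal consecutive strings. A string of length $s$ meets $s$ singletons if it contains $T_2$ or $T_{m-1}$, and $s+1$ otherwise. No string contains both, and different strings meet different singletons. If $f$ strings contain neither, the patterns therefore vary on $k+f$ singletons.

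Let $\mu$ be the number of main classes on which they vary. We need $\mu+f\ge h+1$.

- If $h\ge2$, then (4) gives $\mu\ge h+1$.
- If $h=1$ and $T_2$ or $T_{m-1}$ is chosen, then $\mu\ge2$. If $h=1$ and neither is chosen, then $f\ge1$ and $\mu\ge1$.
- If $h=0$ and $f=0$, then $T_2$ or $T_{m-1}$ is chosen. No other inner triangle agrees with it on the main classes, so $\mu\ge1$.

Every reduction of this partition thus uses all $m-2$ inner triangles. The partition is $(m-3)$-closed, and Lemma 1 applies. □

## 6. Rank facets of width $n$

Both constructions in this section use the following form of Steinitz exchange.

(E) *Suppose a spanning family of a vector space contains $\gamma-\gamma'$, where $\gamma$ and $\gamma'$ lie in the space. Then this member can be replaced by at least one of $\gamma,\gamma'$ without changing the span.*

**Theorem 11.** *There are arbitrarily large facet graphs $(G,\mathbf1)$ of width $n$ such that $\alpha(G)=3$ and $\bar G$ contains no 4-cycle, induced or not.*

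*Proof.* Fix $g\ge5$ and a much larger $N$. We construct $N$ triples on $\{1,\dots,N\}$ that span $\mathbf R^N$ and whose incidence graph has girth at least $2g$.

Start with one triple. Together with the vectors $e_s-e_{s+1}$, it spans $\mathbf R^N$. For $s=1,\dots,N-1$, choose points $p,q$ that so far lie in at most six triples each. Choose them at distance at least $2g$ from each other and from $s,s+1$ in the current incidence graph. By (E), replace $e_s-e_{s+1}$ with one of the triples $\{s,p,q\}$, $\{s+1,p,q\}$. The choice is possible because at least half the points lie in at most six triples, and no point ever lies in more than nine.

Make two points adjacent unless they share a triple. The complement of this graph has no 4-cycle, and its triangles are the triples. So we have a rank facet whose roots are the triples.

Let $R$ be a minimal reducible set, merged by $r=|R|$ triples. If these shared a point outside $R$, their other $2r$ points would be distinct and would lie in $R$. Hence all $r$ triples lie in $R$. Their incidence graph has $2r$ nodes and $3r$ edges, so it contains a cycle, and $r\ge g$. Apply Lemma 2. □

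The next construction combines (E) with the deletion method of Erdős (1959) and a switching argument in the manner of Erdős and Sachs (1963).

**Theorem 12.** *For every $g\ge4$ there is a $\Delta$ for which there are arbitrarily large facet graphs $(G,\mathbf1)$ of width $n$, girth at least $g$ and maximum degree at most $\Delta$.*

*Proof. Step 1: an index set.* Put $K=8g$. Take a large connected $K$-regular bipartite graph on a set of $m$ *indices*, and call its edges *marked pairs*. We extend each marked pair to a set of four indices, called a *line*, so that the incidence graph of indices and lines has girth at least 8.

Add indices one at a time. Always use an index that has been added at most $2K$ times and is at distance at least 8 from the set being extended, in the current incidence graph. At least half the indices meet the first condition, and degrees remain bounded in terms of $K$. So the process succeeds for large $m$. Fix such an $m$.

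The girth condition has three consequences. Two lines share at most one index. An index outside a line is collinear with at most one of its members. Every set of pairwise collinear indices lies in a line.

*Step 2: edges for non-collinear indices.* Give each index $i$ its own set $V_i$ of $N$ vertices, and put $\varepsilon=1/(4m)$. For a suitable $d=d(m)$ and all large $N$, we construct a graph of girth at least $g$ and degree at most $dm$. Its edges run only between sets with non-collinear indices, and for all such indices $i,j$:

(a) every $X\subseteq V_i$ with $|X|\le\varepsilon N$ has at least $m|X|$ neighbors in $V_j$;

(b) any $X\subseteq V_i$ and $Y\subseteq V_j$, both of size at least $\varepsilon N$, are joined by an edge.

Place $d$ independent random perfect matchings between each such $V_i$ and $V_j$. For $1\le x\le\varepsilon N$, the probability that some $x$-subset of $V_i$ has at most $2mx$ neighbors in $V_j$ is at most
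$$\binom Nx\binom N{2mx}\Big(\frac{2mx}N\Big)^{dx}\le\Big[(2em)^{2m+1}\Big(\frac{2mx}N\Big)^{d-2m-1}\Big]^x\le\Big(\frac xN\Big)^x,$$
provided $d$ is large. These bounds sum to $o(1)$. The probability that two subsets of size at least $\varepsilon N/2$ are not joined is at most $4^N(1-\varepsilon/2)^{d\varepsilon N/2}$, which is also $o(1)$ for large $d$.

Count two parallel edges as a cycle. For fixed $h$, any prescribed $h$ edges occur with probability $O(N^{-h})$. So the expected number of cycles shorter than $g$ is $O(1)$, and the expected number of intersecting pairs of them is $O(1/N)$. With high probability these cycles are disjoint and number fewer than $\varepsilon N/2$. Delete one edge from each. The deleted edges form a matching of size less than $\varepsilon N/2$, so (a) and (b) hold.

*Step 3: edges for marked pairs.* For each marked pair $\{i,j\}$ we add disjoint cycles that alternate between $V_i$ and $V_j$ and cover both sets. All degrees stay at most $\Delta:=dm+2K$. Call two vertices *far* if their current distance is at least $g$. Each vertex is far from all but a bounded number of others.

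The *signed vector* of such a cycle is $1$ on one side and $-1$ on the other. We arrange that these vectors span the space $Z$ of zero-sum vectors. Enumerate each $V_i$ as $u_1,\dots,u_N$. Since the marked pairs form a connected graph, $Z$ is spanned by all the vectors $\delta=e_{u_s}-e_{u_{s+1}}$ together with the vectors $\mathbf1_{V_i}-\mathbf1_{V_j}$ of the marked pairs.

Distribute the vectors $\delta$ of $V_i$ among the $K$ marked pairs at $i$ according to $s\bmod K$. In the pair that receives $\delta$, reserve $u_s$ and $u_{s+1}$ for it.

Treat the vectors $\delta$ in turn. If $\delta$ comes from $V_i$ and belongs to $\{i,j\}$, choose $g-1$ vertices of $V_i$ and $g$ vertices of $V_j$ that are neither reserved nor already used in this pair. Choose them far from each other and from $u_s,u_{s+1}$. This is possible because at most $(2g+2)\lceil N/K\rceil<N/2$ vertices on either side are ever reserved or used.

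Together with either $u_s$ or $u_{s+1}$, the chosen vertices can be joined in an alternating $2g$-cycle without creating a cycle shorter than $g$. The two possible signed vectors differ by $\delta$. By (E), one of them can replace $\delta$ in the spanning family, and we add that cycle.

In each marked pair, the uncovered sets $X\subseteq V_i$ and $Y\subseteq V_j$ now have equal size, at least $N/2$. We cover them by adding two perfect matchings in succession. To find one, add a largest matching $M$ between $X$ and $Y$ that keeps the girth at least $g$. Suppose $x\in X$ and $y\in Y$ are unmatched. No unmatched vertex of $Y$ is far from $x$, so $M$ misses only boundedly many vertices. Hence some edge $x'y'\in M$, with $x'\in X$, has both ends far from $x$ and $y$.

Replace $x'y'$ by $xy'$ and $x'y$. A new cycle contains either an old path from $\{x,y\}$ to $\{x',y'\}$, or an old path from $x'$ to $y'$ avoiding the edge $x'y'$. In both cases its length is at least $g$. This contradicts the choice of $M$, so $M$ is perfect.

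Each $\mathbf1_{V_i}-\mathbf1_{V_j}$ is now a sum of signed vectors. Thus the signed vectors span $Z$.

*Step 4: the roots.* Let $L=\{c,c',i,j\}$ be a line with marked pair $\{i,j\}$. Taking $V_c\cup V_{c'}$ and one side of each cycle between $V_i$ and $V_j$ gives a stable set of size $3N$. We claim that these sets are exactly the roots.

Let $S$ be stable. By (b), the indices $l$ with $|S\cap V_l|\ge\varepsilon N$ lie in some line $L=\{c,c',i,j\}$. Let $x$ be the maximum of $|S\cap V_l|$ over $l\notin L$. An index attaining it is non-collinear with $c$ or with $c'$. By (a),
$$|S|\le(2N-mx)+N+(m-4)x=3N-4x,$$
which proves the claim. Every signed vector is a difference of two roots, so the rank inequality defines a facet.

*Step 5: a minimal reducible set.* Let $R$ be such a set. Suppose the roots that merge it all belong to one line. Their differences then lie in the span of the signed vectors of disjoint cycles inside $R$. This span has dimension at most $|R|/4<|R|-1$, which is impossible.

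So two lines $L,L'$ occur. One of the two unmarked members of $L$, say $c$, is not in $L'$. Then $V_c$ is contained in one of the roots and misses another, so $V_c\subseteq R$ and $|R|\ge N$. By Lemma 2, the subgraph induced by $R$ has all the required properties. □

**Remark.** In a facet graph of width $n$, fixing some variables at 0 or 1 never leaves a facet inequality for the stable set polytope of a smaller graph with at least two vertices. The facets of Theorems 11 and 12 therefore cannot be obtained from such an inequality by lifting, whether sequential or simultaneous. In particular, their graphs have no $\alpha$-critical edge.

## 7. Application to $H$-free graphs

**Theorem 13.** *Let $H$ be a graph.*

(i) *If $H$ is an induced subgraph of $P_4$ or of $P_3+K_1$, then every facet of every $H$-free graph has width 2.*

(ii) *If $H$ is the claw, then every rank facet of every $H$-free graph has width 2, but there are arbitrarily large $H$-free facet graphs of width at least $n/2-9$.*

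(iii) *For every other $H$, there are arbitrarily large $H$-free graphs whose rank inequality defines a facet of width $n$.*

*Proof.* (i) A $P_4$-free graph is perfect, so its facets are clique inequalities (Chvátal (1975)). By Olariu (1988), applied to the complement, a $(P_3+K_1)$-free graph is a complete join of graphs each of which has stability number at most 2 or is a disjoint union of cliques. Every root lies within one part of the join. Hence each part of a facet graph is itself a facet graph, and so is connected. In both cases a facet graph has $\alpha\le2$, and Proposition 3 applies.

(ii) This combines Theorems 6 and 10.

(iii) If $H$ contains a cycle, use Theorem 12 with $g>|V(H)|$. If $H$ contains an induced $4K_1$, $K_2+2K_1$ or $2K_2$, then its complement contains a 4-cycle, and Theorem 11 applies.

Suppose that $H$ is a forest containing none of these three graphs. Any five of its vertices would include a stable triple, and each of the other two would have at least two neighbors in that triple. They would therefore induce $P_5$, which contains $2K_2$. So $H$ has at most four vertices. The remaining forests on four vertices are $P_4$, $P_3+K_1$ and the claw, and every smaller forest is an induced subgraph of $P_3+K_1$. Thus $H$ falls under (i) or (ii). □

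Within the claw-free class, we have not decided whether the width is bounded for facet graphs with $\alpha\ge4$ that are neither quasi-line nor of rank type. The descriptions of Galluccio, Gentile and Ventura (2014) are a natural starting point.

## References

1. E. Balas, *Recognizing facet defining inequalities*, Acta Mathematica Vietnamica **22** (1997), 7–28.
2. E. Balas and E. Zemel, *Critical cutsets of graphs and canonical facets of set packing polytopes*, Mathematics of Operations Research **2** (1977), 15–19.
3. J. J. Bartholdi, J. B. Orlin and H. D. Ratliff, *Cyclic scheduling via integer programs with circular ones*, Operations Research **28** (1980), 1074–1085.
4. M. Chudnovsky and P. Seymour, *The structure of claw-free graphs*, in *Surveys in Combinatorics 2005*, Cambridge University Press (2005), 153–171.
5. M. Chudnovsky and P. Seymour, *Claw-free graphs. I. Orientable prismatic graphs*, Journal of Combinatorial Theory B **97** (2007), 867–903.
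6. V. Chvátal, *On certain polytopes associated with graphs*, Journal of Combinatorial Theory B **18** (1975), 138–154.
7. F. Eisenbrand, G. Oriolo, G. Stauffer and P. Ventura, *The stable set polytope of quasi-line graphs*, Combinatorica **28** (2008), 45–67.
8. P. Erdős, *Graph theory and probability*, Canadian Journal of Mathematics **11** (1959), 34–38.
9. P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe **12** (1963), 251–257.
10. A. Galluccio, C. Gentile and P. Ventura, *The stable set polytope of claw-free graphs with stability number at least four, I and II*, Journal of Combinatorial Theory B **107** (2014), 92–122, and **108** (2014), 1–28.
11. A. Galluccio and A. Sassano, *The rank facets of the stable set polytope for claw-free graphs*, Journal of Combinatorial Theory B **69** (1997), 1–38.
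12. T. M. Liebling, G. Oriolo, B. Spille and G. Stauffer, *On non-rank facets of the stable set polytope of claw-free graphs and circulant graphs*, Mathematical Methods of Operations Research **59** (2004), 25–35.
13. S. Olariu, *Paw-free graphs*, Information Processing Letters **28** (1988), 53–54.
14. A. Pêcher and A. Wagler, *On facets of stable set polytopes of claw-free graphs with stability number 3*, Discrete Mathematics **310** (2010), 493–498.
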